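\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{The Critical Load Variance for Optimal-Rate Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Age-based client selection balances Federated Learning (FL) by making the
number $X$ of rounds between two selections of a client nearly constant.
Accelerated methods for partial participation instead rely on independent
selection, for which $\Var[X]$ is of order $\E[X]^2$. We determine how small
$\Var[X]$ can be without giving up the optimal convergence rate. Consider $n$
clients with smooth, strongly convex losses of condition number $\kappa\ge n$,
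of which $m$ are selected per round on average, and let $P=n/m$. Suppose that
the clients of a round are served in turn, or that $m$ is polylogarithmic. Up to
logarithmic factors, the critical load variance is $P^2\sqrt{n/\kappa}$ for
age-based policies and $P\sqrt{n/\kappa}+P^2n/\kappa$ for general policies. At
these values, a new primal-dual method attains the optimal
$\tilde O(\sqrt{n\kappa}/m)$ rounds per digit of accuracy, with one gradient per
selection. Below them, no linear-span method attains this rate at high accuracy,
even with unlimited local computation and with data fixed before the schedule is
drawn. In particular, the policy that minimizes $\Var[X]$ is slower than optimal
by a factor of order $\sqrt n$, and is no faster than waiting for every client
before each step.
\end{abstract}

\section{Introduction}
In Federated Learning (FL) \cite{fedavg}, a server trains a model with many
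clients but can hear from only a few of them in each round. A client selection
policy therefore decides both how the work is spread over time and how fast the
model converges.

Javani and Wang \cite{jw24,jw25} measure the first effect by the \emph{load
metric} $X$, the number of rounds between consecutive selections of a client.
They let each client decide from its own Age of Information (AoI) whether to
participate, and they find the rule that minimizes $\Var[X]$. When $P=n/m$ is an
integer, this rule is periodic. They also propose that a smaller $\Var[X]$
improves convergence, and observe this for FedAvg in simulations. Their
convergence bound does not contain $\Var[X]$, so the cost of balance remains
unknown.

Two classical results suggest that there is a cost. With independent selection,
about $\sqrt{n\kappa}$ client updates per digit of accuracy suffice, and this is
optimal \cite{lz,katyusha,ws}. With a deterministic order, about $n\sqrt\kappa$
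are necessary \cite{ws}. A balanced decentralized policy lies between these
cases: its phases are random, but they change slowly or never. We ask how much
load variance such a policy needs to reach the optimal rate.

Let $K_*=\sqrt{\kappa/n}$, and call $P$ consecutive rounds a \emph{cycle}. An
optimal method halves its error in about $K_*$ cycles. Our answer is that
clients must forget their position in the cycle about once per $K_*$ cycles, and
that this is enough. Three consequences follow.
\begin{itemize}
\item \textbf{Nearly perfect balance is free.} The ratio $\Var[X]/\E[X]^2$ can
tend to zero as $\kappa/n$ grows, at only a logarithmic cost in rounds.
\item \textbf{Perfect balance is not.} Periodic selection with random phases has
the asymptotic rate of a deterministic order, up to logarithms.
\item \textbf{Age alone is not the best state.} A client that sees only its age
needs relative variance $1/K_*$. A client that can keep drifting in one
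direction needs only $1/K_*^2+1/(PK_*)$.
\end{itemize}

We make three contributions. First, we give an accelerated method that can reuse
one random order for $K_*$ cycles, although its iterates depend on that order
(Theorem~\ref{th:up}). Second, we prove a lower bound in terms of the load
variance that covers all linear-span methods and all policies, including
centralized ones (Theorem~\ref{th:low}). Third, we show that the two bounds meet
at the critical variance (Theorem~\ref{th:crit}).

\section{Related Work}
AoI-based scheduling for FL appears in \cite{yang}, and the load metric comes
from \cite{jw24,jw25}. Convergence under correlated participation has been
studied for arbitrary \cite{wangji}, cyclic \cite{cho}, once-per-epoch
\cite{reg}, periodic \cite{crawshaw} and minimum-separation \cite{sun} patterns.
Sampling processes are ranked by the asymptotic covariance of SGD in \cite{hu}.
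These works analyze particular algorithms, and several of them show that regular
participation reduces sampling noise. We consider the best achievable linear
rate, for which that noise has already been removed.

The closest results concern finite sums. Lan and Zhou \cite{lz} and Allen-Zhu
\cite{katyusha} reach accuracy $\varepsilon$ with
$O((n+\sqrt{n\kappa})\log(1/\varepsilon))$ independently sampled gradients.
Woodworth and Srebro \cite{ws} show that this is optimal up to logarithms. Their
larger lower bound for deterministic methods builds the losses after the order
is known, so it does not apply to random phases. The variance-reduced methods
for cyclic or shuffled orders in \cite{huang,rrvr} have guarantees of order
$n\kappa$ or more. Recent work compares reshuffling with SGD \cite{liu}, and the
lower bounds for reshuffling collected in \cite{survey} are algorithm-specific.
We know of no earlier bound on the optimal rate as a function of $\Var[X]$.

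Our proofs use several known tools. The client step is the dual Bregman step of
\cite{lz}, and the server runs follow-the-regularized-leader \cite{ftrl}. Prefix
sums of gradients are central to analyses of shuffling \cite{mkr,grab}. We
control them with the dyadic decomposition used for private counting
\cite{dwork,chan}. The lower bound uses Nesterov's chain \cite{nesterov}, split
among clients as in \cite{as,ws}. The new elements are a regularizer built from
the schedule and a covering of all low-variance schedules by one fixed instance.

\section{System Model}
\subsection{Problem Setting}
The server seeks the minimizer $\theta^*$ of
$F(\theta)=\frac1n\sum_{i=1}^nF_i(\theta)$, starting from $\theta=0$. The set of
clients selected in round $t\ge1$ is $S_t$. Cycle $k\ge0$ consists of rounds
$kP+1,\dots,(k+1)P$. A \emph{gap} is the interval between two consecutive
selections of a client, and $X$ is its length.

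{\bf Service within a round.} The server may divide a round into $\nu$ slots,
$1\le\nu\le m$, and update its state after each slot. The case $\nu=1$ is the
simultaneous exchange of FedAvg. The case $\nu=m$ serves about one client at a
time, as on a time-division channel.

{\bf Load variance.} A policy is \emph{admissible} if
\begin{enumerate}
\item[(i)] $\Pr(i\in S_t)=1/P$ for all $i$ and $t$, and
\item[(ii)] in any given interval of at most $P/4$ rounds, more than $n/2$
distinct clients are selected with probability at most $e^{-n/8}$.
\end{enumerate}
Condition (i) is the constraint of \cite{jw25}. Given (i), condition (ii) holds
for independent clients by Hoeffding's inequality. It also holds whenever
$|S_t|\le2m$ in all rounds. A policy has \emph{load variance at most $V$} if
\begin{equation}\label{eq:V}
\E\sum_{i=1}^n\ \sum_{\text{gaps of $i$ inside }[1,T]}(X-P)^2\le\frac{nT}{P}\,V
\qquad\text{for all }T.
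\end{equation}

In an \emph{age-based} policy, each client is selected with a probability $p_a$
that depends only on its age $a$. Clients are independent and in steady state.
Equivalently, their selection times are independent stationary renewal processes
with $\E X=P$. Such a policy is admissible and satisfies \eqref{eq:V} with
$V=\Var[X]$.

\subsection{Client Selection Policies}
Clients act independently in all three policies below. The integer $B$ is
specified in \eqref{eq:par}.

\begin{enumerate}
\item \textbf{Periodic selection.} Each client has a uniform phase and $X=P$.
This is the variance-optimal policy of \cite{jw24,jw25}.

\item \textbf{Age-based selection with rare jumps.} With probability $1-1/B$ a
gap is \emph{regular} and has length $P$. Otherwise it is \emph{irregular}, and
its length is uniform on $\{1,\dots,2P-1\}$. This is the Markov policy with
$p_a=\Pr(X=a+1)/\Pr(X\ge a+1)$ and maximum age $2P-2$.

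\item \textbf{Gliding selection.} Each client draws $\psi_0,U_0,U_1,\dots$
independently and uniformly from $\{0,\dots,2P-1\}$, and sets
\[
\psi_{2Bj+r}=\psi_{2Bj}+\lfloor\min(r,B)\,U_j/B\rfloor,\qquad 0\le r\le2B .
\]
For an integer $y$ with residue $y'$ modulo $2P$, let
$\operatorname{fold}(y)=\min(y',2P-1-y')$. In cycle $k$ the client is selected
once, in round $kP+1+\operatorname{fold}(\psi_k)$. Its phase thus glides for $B$
cycles and then rests for $B$ cycles.
\end{enumerate}

\subsection{Training Algorithm}
Training proceeds in \emph{stages}. Each stage is a waiting period followed by a
\emph{window} of $B$ cycles. Under Policy 3, the waiting period is the gliding
part and the window is the resting part. Under Policy 2, the waiting period
lasts $2P\lceil8B\ln(4nBP)\rceil$ rounds. Clients draw their randomness ahead of
time, so they can announce their selections for the coming window. For each
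stage, the server gives every client an independent uniform slot label in
$\{1,\dots,\nu\}$.

{\bf A quadratic form for the schedule.} Number the cycles of the window by
$k=0,\dots,B-1$ and the slots of a cycle by $a=1,\dots,\nu P$. Let $I_i(k,a)$
indicate that client $i$ is served in that slot, with $I_i(-1,a)=0$. Define an
array $Z_i$ by
\begin{equation}\label{eq:Z}
Z_i(k,a)=I_i(k,a)-I_i(k-1,a)\quad(a\ge1),\qquad
Z_i(k,0)=\sum_{a}I_i(k-1,a)-1\quad(k\ge1),
\end{equation}
and $Z_i(0,0)=0$. A periodic client has a single nonzero entry.

Let $\mathcal R$ be the set of dyadic rectangles of this $B\times(\nu P+1)$
grid, that is, products of dyadic intervals of rows and of columns. Put
\[
\ell=(1+\lfloor\log_2B\rfloor)\,(1+\lfloor\log_2(\nu P+1)\rfloor).
\]
Each cell lies in at most $\ell$ members of $\mathcal R$. Each rectangle with
corner $(0,0)$ is a disjoint union of at most $\ell$ members. Write $Z_i(R)$ for
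the sum of $Z_i$ over $R$. On the space
$\Lambda=\{(\lambda_1,\dots,\lambda_n):\sum_i\lambda_i=0\}$ of model-sized
vectors, define
\begin{equation}\label{eq:Q}
Q(\lambda)=\ell\sum_{R\in\mathcal R}\Big\|\sum_iZ_i(R)\lambda_i\Big\|^2 .
\end{equation}

{\bf Parameters.} Let $L$ and $\mu$ be as in Assumption~\ref{as:1}. Put
$\bar m=\lceil6m/\nu+\log_2(16nB)\rceil$ and $H=6000\ell^2+4\bar m$. Let $B$ be
the least positive integer satisfying the first relation in
\begin{equation}\label{eq:par}
B\ge32K_*\sqrt H,\qquad \beta=\sqrt{HnL\mu},\qquad \gamma=2\bar m/\beta .
\end{equation}

{\bf One stage.} Client $i$ holds a local model $z_i$, initially $0$.

(i) \emph{Waiting period.} At its first selection, each client reports $z_i$,
the gradient $g_i=\nabla F_i(z_i)$, and its selections in the window. If some
slot would contain more than $\bar m$ clients, the stage is skipped. Otherwise
the server sets $\bar\theta=\frac1n\sum_iz_i$ and
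$\bar\lambda_i=g_i-\frac1n\sum_jg_j$. For $\lambda\in\Lambda$ it defines
\[
\Psi_0(\theta,\lambda)=\frac\beta2\|\theta-\bar\theta\|^2
+\frac1\beta Q(\lambda-\bar\lambda)+\frac\gamma2\|\lambda-\bar\lambda\|^2 .
\]

(ii) \emph{Window.} In the $t$-th slot, let $(\theta^{t-1},\lambda^{t-1})$
minimize $\Psi_{t-1}$. Each client $i$ in the slot receives
$\theta^{t-1}+\gamma\lambda_i^{t-1}$ and computes
\begin{equation}\label{eq:client}
y_i=\theta^{t-1}-\gamma(g_i-\lambda^{t-1}_i),\qquad
z_i\leftarrow\frac{\gamma Lz_i+y_i}{1+\gamma L},\qquad
g_i\leftarrow\nabla F_i(z_i).
\end{equation}
It uploads the new $g_i$. The server, which can also compute $y_i$, sets
\begin{equation}\label{eq:server}
\Psi_t=\Psi_{t-1}+\mathcal L_t,\qquad
\mathcal L_t(\theta,\lambda)=\sum_{i\text{ in slot }t}
\langle g_i-\lambda_i,\ \theta-y_i\rangle .
\end{equation}

(iii) \emph{Restart.} Each client replaces $z_i$ by the average of the local
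models that it computed in the window.

After the last stage, the server collects the $z_i$ and outputs their mean
$\hat\theta$.

The variable $\lambda_i$ estimates $\nabla F_i(\theta^*)$. Each $\mathcal L_t$
is bilinear, and $Q$ is large enough to keep their running sum convex. The
analysis evaluates $Q$ at only one vector, which is fixed before the window
begins. This is why the iterates may depend on the order within the window.

\section{Convergence Analyses}
\subsection*{Assumptions and Definitions}
Table~\ref{tab} collects the notation. The letters $c$ and $C$ denote positive
absolute constants.

\begin{table}[h]
\centering
\caption{Notation.}\label{tab}
\begin{tabular}{ll}
\toprule
$n$, $m$, $P=n/m$ & Clients, mean selections per round, cycle length\\
$\nu$ & Slots per round\\
$K_*=\sqrt{\kappa/n}$, $T_*=PK_*$ & Optimal cycles and rounds per digit\\
$V$ & Bound on the load variance\\
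$B$ & Cycles per window\\
\bottomrule
\end{tabular}
\end{table}

\begin{assump}\label{as:1}
Each $F_i$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu\ge n$.
Gradients are exact. The losses are fixed before the schedule is drawn, and the
dimension is arbitrary.
\end{assump}

\begin{assump}
We have $n\ge80$, and $P\ge16$ is an integer.
\end{assump}

A method has \emph{accuracy $\varepsilon$} if
$\E\|\hat\theta-\theta^*\|^2\le\varepsilon\|\theta^*\|^2$ on every such
instance. With one gradient or proximal evaluation per selection,
$T_*\log(1/\varepsilon)$ rounds are necessary up to logarithmic factors,
whatever the policy \cite{ws}. We use this fact only to call $T_*$ optimal.

\begin{defn}[Linear-span method]
Let $\mathcal V_0=\{0\}$. Let $\mathcal V_t$ be the smallest subspace that
contains $\mathcal V_{t-1}$ and is closed under $\nabla F_i$ and
$\operatorname{prox}_{\eta F_i}$ for all $i\in S_t$ and $\eta>0$. A method is
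\emph{linear-span} if its output after $T$ rounds lies in $\mathcal V_T$.
\end{defn}

This class allows any number of local steps and slots, any amount of memory, and
full knowledge of the schedule. It contains FedAvg with exact gradients, the
methods of \cite{lz,katyusha}, and our algorithm.

\begin{theorem}\label{th:up}
Policies 2 and 3 are admissible, with load variance at most
\[
\frac{P^2}{3B}\qquad\text{and}\qquad\frac{2P}{B}\Big(\frac{2P}{B}+1\Big),
\]
respectively. Under either policy, the algorithm has accuracy
$\varepsilon\in(0,1)$ after $O(PB\log\kappa\,\log(\kappa/\varepsilon))$ rounds,
where
\[
B=O\big(K_*(\sqrt{m/\nu}+\log^2\kappa)\big).
\]
It evaluates at most one gradient per selection.
\end{theorem}

\textbf{Remark 1.} For $\nu=1$ and large $m$, the bound is
$\tilde O(\sqrt{n\kappa/m})$ rounds per digit. This matches the accelerated
local-training method of \cite{5gcs}, which uses independent selection. It
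exceeds $T_*$ by a factor of $\sqrt m$.

\begin{theorem}\label{th:low}
Consider either of the following classes of policies, with its value of $u$:
\[
\text{age-based with }\Var[X]\le V:\quad u=\frac V{P^2};\qquad
\text{admissible with load variance at most }V:\quad u=\frac{\min(V,\sqrt V)}P .
\]
Let $K$ and $b$ be integers with $1\le K\le e^{n/8}/128$ and $1\le b\le n/4$.
There is one quadratic instance on which, for every policy in the class and every
linear-span method, the output after $KP$ rounds satisfies
\begin{equation}\label{eq:low}
\ln\frac{\|\theta^*\|^2}{\|\hat\theta-\theta^*\|^2}
\le C\Big[K\sqrt{\frac n{\kappa b}}+b\,(1+Ku)\ln(nK)\Big]
\end{equation}
with probability at least $3/4$.
\end{theorem}

\textbf{Remark 2.} The first term in \eqref{eq:low} is the progress along a
chain whose links are each held by $b$ clients. The second is the cost of
guessing where in the cycle those clients are. A guess stays valid for about
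$1/u$ cycles. The instance does not depend on the policy, so the bound also
covers policies that adapt to the data, provided they stay in the class.

\begin{theorem}[Critical load variance]\label{th:crit}
Define
\[
V_{\rm age}=P^2\sqrt{\frac n\kappa},\qquad
V_{\rm gen}=P\sqrt{\frac n\kappa}+P^2\,\frac n\kappa .
\]
\begin{enumerate}
\item[(a)] Suppose $m/\nu\le\log^4\kappa$. There are an age-based policy with
$\Var[X]\le V_{\rm age}$ and an admissible policy with load variance at most
$V_{\rm gen}$, under each of which accuracy $\varepsilon$ is reached in
\[
O\big(T_*\log^3\kappa\,\log(\kappa/\varepsilon)\big)\ \text{rounds}.
\]
\item[(b)] Let $1\le s\le\sqrt n/4$, $\varepsilon\le1/e$ and
$\xi=\ln(\kappa\ln(1/\varepsilon))$. Suppose $\xi\le n/16$ and
$\ln(1/\varepsilon)\ge Cs^2\xi$. Let the policy be age-based with
$\Var[X]\le V_{\rm age}/s^3$, or admissible with load variance at most
$V_{\rm gen}/(2s^6)$. If a linear-span method has accuracy $\varepsilon$ after
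$T=KP$ rounds, then
\[
T\ \ge\ c\,s\,T_*\,\frac{\ln(1/\varepsilon)}{\xi}.
\]
\end{enumerate}
\end{theorem}

\textbf{Remark 3.} Policy 1 has $V=0$, so part (b) applies with $s=\sqrt n/4$.
At high accuracy it needs $\Omega(P\sqrt\kappa\ln(1/\varepsilon)/\xi)$ rounds.
Up to the factor $\xi$, this is the cost of collecting a full gradient in each
cycle and applying Nesterov's method. Making a fraction $1/B$ of its gaps
irregular recovers the optimal rate.

\textbf{Remark 4.} A slowdown by $s$ appears in part (b) only once
$\ln(1/\varepsilon)$ exceeds about $s^2$. At modest accuracy, perfect balance
does little harm. Under Policy 1 the first stage still halves the expected
potential of Lemma~\ref{lem:stage}, because its phases are independent of the
starting point. Fresh randomness is needed to repeat the halving.

\section{Conclusions}
The optimal linear rate is compatible with almost periodic participation, but
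not with exactly periodic participation. The dividing line is a load variance of
$P^2\sqrt{n/\kappa}$ for age-based policies and
$P\sqrt{n/\kappa}+P^2n/\kappa$ for general policies, up to logarithms. For the
fastest methods, $\Var[X]$ should therefore be lowered to this level and no
further. This is consistent with gains from balance for FedAvg, whose error
includes sampling noise.

Several questions remain open. We locate the threshold but do not determine the
exact rate below it. In particular, we do not know whether $V=0$ costs more than
logarithmic factors when $\varepsilon$ is only polynomially small. For
simultaneous service of many clients, Theorem~\ref{th:up} is a factor $\sqrt m$
above $T_*$, so the threshold is not settled in that case. Finally, our server
stores a vector per client and solves a linear system per slot. We have not
optimized these costs or tested the method numerically.

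\appendix
Let
$\varphi_i(z)=F_i(z)-F_i(\theta^*)-\langle\nabla F_i(\theta^*),z-\theta^*\rangle$.
This function is $L$-smooth and $\mu$-strongly convex, with minimum $0$ at
$\theta^*$. We use the standard inequality \cite[Thm.~2.1.5]{nesterov}
\begin{equation}\label{eq:coco}
\varphi_i(z)\ge\varphi_i(z')+\langle\nabla\varphi_i(z'),z-z'\rangle
+\frac1{2L}\|\nabla F_i(z)-\nabla F_i(z')\|^2 .
\end{equation}

\begin{lemma}\label{lem:stage}
Let $\Delta$ and $\Delta^+$ be the values of the potential
$\frac1n\sum_i\varphi_i(z_i)$ before and after a stage. Let
$d_i=\nabla F_i(\theta^*)-\bar\lambda_i$. Then $d\in\Lambda$ and
$\|d\|^2\le2nL\Delta$. If the stage is not skipped, then
\[
\Delta^+\le\frac4{nB}\Big(\frac{\beta\Delta}\mu
+\frac{Q(d)+4\bar mnL\Delta}\beta\Big).
\]
\end{lemma}

\begin{proof}
Put $\lambda^*_i=\nabla F_i(\theta^*)$, so that $\lambda^*\in\Lambda$. The
vector $d$ is obtained from $(-\nabla\varphi_i(z_i))_i$ by subtracting its mean.
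Hence \eqref{eq:coco} with $z'=\theta^*$ gives $\|d\|^2\le2nL\Delta$. Strong
convexity and Jensen's inequality give
$\|\bar\theta-\theta^*\|^2\le2\Delta/\mu$.

\emph{Convexity of $\Psi_t$.} Let $N_i(t)$ count the selections of client $i$ in
the first $t$ slots of the window, and let $W_t(\lambda)=\sum_iN_i(t)\lambda_i$.
If slot $t$ has coordinates $(k,a)$, then \eqref{eq:Z} telescopes to
\[
\sum_{k'\le k,\ 0\le a'\le a}Z_i(k',a')=N_i(t)-k .
\]
For $\lambda\in\Lambda$, the common term $k$ does not affect $W_t(\lambda)$. So
$W_t(\lambda)$ is a sum of at most $\ell$ distinct terms
$\sum_iZ_i(R)\lambda_i$, and Cauchy--Schwarz gives
$\|W_t(\lambda)\|^2\le Q(\lambda)$. The quadratic part of $\Psi_t$ in a
direction $(x,e)$ with $e\in\Lambda$ therefore satisfies
\begin{equation}\label{eq:hess}
\frac\beta2\|x\|^2+\frac1\beta Q(e)+\frac\gamma2\|e\|^2-\langle W_t(e),x\rangle
\ \ge\ \frac\beta4\|x\|^2+\frac\gamma2\|e\|^2 .
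\end{equation}
In particular, all minimizers in the algorithm exist and are unique.

\emph{Server inequality.} Fix a slot $t$. Sums over $i$ now run over its at most
$\bar m$ clients. Write $z_i,g_i$ for the values before \eqref{eq:client} and
$z_i^+,g_i^+$ for those after it. Put $r_i=g_i-\lambda_i^{t-1}$ and
$r_i^+=g_i^+-\lambda_i^{t-1}$, so that $\theta^{t-1}-y_i=\gamma r_i$. The
gradient of $\Psi_{t-1}$ vanishes at its minimizer. Expanding $\Psi_t$ there and
using \eqref{eq:hess},
\begin{align*}
\Psi_t(\theta^{t-1}+x,\lambda^{t-1}+e)\ \ge\ &\min\Psi_{t-1}
+\gamma\sum_i\langle r_i^+,r_i\rangle
+\Big\langle\sum_ir_i^+,x\Big\rangle+\frac\beta4\|x\|^2\\
&-\gamma\sum_i\langle r_i,e_i\rangle+\frac\gamma2\|e\|^2 .
\end{align*}
The terms in $x$ are at least
$-\|\sum_ir_i^+\|^2/\beta\ge-\frac\gamma2\sum_i\|r_i^+\|^2$, since
$\gamma=2\bar m/\beta$. The terms in $e$ are at least
$-\frac\gamma2\sum_i\|r_i\|^2$. Therefore
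\begin{equation}\label{eq:min}
\min\Psi_t\ge\min\Psi_{t-1}-\frac\gamma2\sum_i\|g_i^+-g_i\|^2 .
\end{equation}

\emph{Client inequality.} By \eqref{eq:client},
$y_i=z_i^++\gamma L(z_i^+-z_i)$. Convexity and \eqref{eq:coco} give
\begin{align}
-\mathcal L_t(\theta^*,\lambda^*)
&=\sum_i\big\langle\nabla\varphi_i(z_i^+),\
(z_i^+-\theta^*)+\gamma L(z_i^+-z_i)\big\rangle\notag\\
&\ge\sum_i\Big[\varphi_i(z_i^+)+\gamma L\big(\varphi_i(z_i^+)-\varphi_i(z_i)\big)
+\frac\gamma2\|g_i^+-g_i\|^2\Big].\label{eq:cl}
\end{align}

\emph{Summation.} Sum \eqref{eq:min} and \eqref{eq:cl} over the window. Use
$\min\Psi_0=0$, and bound the final minimum by the value at
$(\theta^*,\lambda^*)$. The squared gradient differences cancel. The terms
multiplied by $\gamma L$ telescope for each client, and $\varphi_i\ge0$. Thus
\[
\sum_t\sum_{i\text{ in slot }t}\varphi_i(z_i^+)
\le\Psi_0(\theta^*,\lambda^*)+\gamma Ln\Delta
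\le\frac{\beta\Delta}\mu+\frac{Q(d)}\beta+2\gamma Ln\Delta .
\]
All gaps are shorter than $2P$, so each client is selected at least
$\lfloor B/2\rfloor\ge B/4$ times in the window. Jensen's inequality for the
restart average completes the proof.
\end{proof}

\begin{lemma}\label{lem:Q}
Consider a stage under Policy 2 or 3. Condition on all selections and slot
labels up to the end of the preceding window, which determine $d$. Then
$\E\,Q(d)\le3000\ell^2\|d\|^2$, and the stage is skipped with probability at
most $1/8$.
\end{lemma}

\begin{proof}
Let $\|Z_i\|_1$ be the sum of the absolute entries of $Z_i$. Since each cell
lies in at most $\ell$ rectangles,
\begin{equation}\label{eq:l1}
\sum_RZ_i(R)^2\le\|Z_i\|_1\sum_R|Z_i(R)|\le\ell\,\|Z_i\|_1^2 .
\end{equation}

\emph{Identically distributed clients.} Suppose first that the clients'
schedules in the window are i.i.d., with selection probability $1/P$ in each
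round. Because $\sum_id_i=0$,
\[
\E\Big\|\sum_iZ_i(R)d_i\Big\|^2=\Var[Z_1(R)]\,\|d\|^2 .
\]
With \eqref{eq:l1}, this gives
\begin{equation}\label{eq:iid}
\E\,Q(d)\le\ell^2\,\E\|Z_1\|_1^2\,\|d\|^2 .
\end{equation}
The load of a slot is binomial with mean $m/\nu$. By Chernoff's bound it reaches
$\bar m\ge6m/\nu$ with probability at most $2^{-\bar m}$. There are at most $nB$
slots, so the stage is skipped with probability at most $1/16$.

\emph{Policy 3.} In the window of stage $j$, a client has the constant phase
$\operatorname{fold}(\psi_{2Bj}+U_j)$. This phase is uniform and independent of
the earlier windows. The i.i.d.\ case applies, with $\|Z_1\|_1=1$.

\emph{Policy 2 in steady state.} Let $Y$ count the irregular gaps of a client
that meet the window, including their endpoints. A row $k\ge1$ of its array
vanishes unless such a gap meets cycle $k-1$ or $k$. A gap meets at most three
cycles, so at most $4Y+1$ rows are nonzero.

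Let $e_k$ count the gaps contained in cycle $k$, with $e_{-1}=0$. These gaps are
irregular, so $\sum_ke_k\le Y$. Cycle $k$ contains at most $1+e_k$ selections.
The absolute sum of row $k$ is therefore at most $4+e_k+2e_{k-1}$, and
$\|Z_1\|_1\le4+19Y$.

At most one gap meeting the window starts before it, and at most $B$ regular
gaps start inside it. Hence $Y\le1+Y'$, where $Y'$ counts the irregular draws
before the $(B+1)$-th regular draw. This negative binomial variable has mean
$\frac{B+1}{B-1}\le\frac97$ and variance $\frac{B(B+1)}{(B-1)^2}\le\frac{72}{49}$,
as $B\ge8$. Thus
\[
\E\|Z_1\|_1^2\le\E(23+19Y')^2\le2999 .
\]

\emph{Policy 2 after the waiting period.} Given the past, the clients remain
independent. For each, the time until the next selection is a Markov chain on
$\{0,\dots,2P-2\}$. Start it from any state at time $0$. Using at most one
regular gap, the client is selected at a time in $[P,2P-1]$ with probability at
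least $1/2$. From that time, for each $a\in\{0,\dots,P-1\}$, the next gap ends
at $2P+a$ with probability at least $1/(2PB)$.

So the $2P$-step transition law dominates $1/(4B)$ times the uniform law on
$\{0,\dots,P-1\}$. By Doeblin's bound, the waiting period brings each chain
within total variation distance $\delta=(4nBP)^{-2}$ of steady state. We can
therefore couple the window with one in which all clients are i.i.d.\ and
stationary, with failure probability at most $n\delta\le1/16$.

In every case $\|Z_i\|_1\le3BP$. By Cauchy--Schwarz and \eqref{eq:l1},
$Q(d)\le\ell^2n(3BP)^2\|d\|^2$. Failure of the coupling thus adds at most
$\ell^2\|d\|^2$ to \eqref{eq:iid}, and at most $1/16$ to the probability of
skipping.
\end{proof}

For the lower bound, split every cycle in the same way into $16$ \emph{arcs} of
at most $\lceil P/16\rceil$ consecutive rounds. Extending an arc by
$\lfloor P/16\rfloor$ rounds on each side gives an \emph{enlarged arc} of at
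most $P/4$ rounds. A block of consecutive cycles is \emph{predictable} if, for
each of the $16$ arcs, at least $n/4$ clients avoid that arc in every cycle of
the block.

\begin{lemma}\label{lem:blocks}
In the setting of Theorem~\ref{th:low}, with probability at least $3/4$, the
first $K$ cycles can be partitioned into at most $J=\lceil2^{13}(1+Ku)\rceil$
predictable blocks.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event that none of the $16K$ enlarged arcs contains more
than $n/2$ distinct clients. By admissibility,
$\Pr(\mathcal E)\ge1-16Ke^{-n/8}\ge7/8$. On $\mathcal E$, every single cycle is
a predictable block.

\emph{General policies.} Give a client's first selection the charge $P$. Give
each later selection the charge $|X-P|$, where $X$ is the length of the gap that
it ends. The expected number of gaps in $K$ cycles is at most $nK$. Using
\eqref{eq:V}, first with $|X-P|\le(X-P)^2$ and then with Cauchy--Schwarz, the
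expected total charge is at most
\[
nP+nK\min(V,\sqrt V)=nP(1+Ku).
\]
With probability at least $7/8$, the total charge is at most $8nP(1+Ku)$. Assume
this event and $\mathcal E$.

Form blocks greedily, extending a block while its charge is at most $nP/64$. A
cycle with a larger charge forms a block by itself. Any two consecutive blocks
together have charge above $nP/64$, so there are at most $1+1024(1+Ku)$ blocks.

Consider a block that starts at cycle $k$ and has charge at most $nP/64$. At
most $n/4$ clients have charge $P/16$ or more in it. Take any other client, and
suppose that it is selected at a time $t_0$ in a given arc of cycle $k+h$ of the
block. Let $t_j$ be its $j$-th preceding selection. We claim that $t_j$ exists
and
\[
|t_j-(t_0-jP)|<P/16\qquad(0\le j\le h).
\]
Suppose this holds up to some $j<h$. Then $t_0,\dots,t_j$ all lie in the block,
so their charges sum to less than $P/16$. In particular, $t_j$ is not a first
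selection. The sum of these charges bounds $|t_{j+1}-(t_0-(j+1)P)|$, which
proves the claim.

Thus $t_h$ lies in the corresponding enlarged arc of cycle $k$. At most $n/2$
clients are selected there. So at most $3n/4$ clients ever use the given arc in
the block, and the block is predictable.

\emph{Age-based policies.} Here $u=V/P^2$. If $u>2^{-12}$, use single cycles and
the event $\mathcal E$. Otherwise use blocks of
$K_0=\min(K,\lfloor2^{-12}/u\rfloor)$ cycles, with $K_0=K$ if $u=0$. The last
block may be shorter. There are at most $1+2^{13}Ku$ blocks.

Fix a block, an arc and a client, and count rounds from the start of the block.
The first selection time $\tau\ge1$ has $\Pr(\tau=a)=\Pr(X\ge a)/P\le1/P$. Hence
\[
\Pr(\tau>P)=\E(X-P)_+/P\le\sqrt u\le1/64 .
\]
The later selections occur at times $\tau+jP+M_j$, where $M_j$ is a sum of $j$
independent centered variables, each of variance at most $V$. By Kolmogorov's
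inequality,
\[
\Pr\Big(\max_{j\le K_0+1}|M_j|\ge P/16\Big)\le256(K_0+1)u\le1/8 .
\]
Outside this event, the selection with $j=K_0+1$ falls after the block. The
client can then use the arc only if $\tau$ lies in the enlarged arc modulo $P$.
It therefore uses the arc with probability at most
$\frac14+\frac1{64}+\frac18<\frac12$.

By independence and Hoeffding's inequality, more than $3n/4$ clients use the arc
with probability at most $e^{-n/8}$. A union bound over at most $16K$ pairs of a
block and an arc completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:up}]
Policy 2 has $\E X=P$ and $\Var[X]=P(P-1)/(3B)$.

Under Policy 3, each $\psi_k$ is uniform modulo $2P$. Hence
$\operatorname{fold}(\psi_k)$ is uniform on $\{0,\dots,P-1\}$, and the policy is
admissible. The map $\operatorname{fold}$ is $1$-Lipschitz, so the $k$-th gap
has $|X-P|\le\psi_k-\psi_{k-1}$. These increments are at most $2P/B+1$, and the
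first $k$ of them sum to at most $2Pk/B$. At most $T/P$ gaps of a client lie
inside $[1,T]$. This gives \eqref{eq:V} with the stated $V$.

Since $n\le\kappa$, any $B$ polynomial in $\kappa$ has $\ell=O(\log^2\kappa)$
and $\bar m=O(m/\nu+\log\kappa)$. So \eqref{eq:par} has a solution of the stated
order.

A skipped stage leaves the potential unchanged. Conditionally on the past,
Lemmas~\ref{lem:stage} and~\ref{lem:Q} and the parameters \eqref{eq:par} give
\[
\E\Delta^+\le\frac\Delta8+\frac{4\Delta}{nB}\Big(\frac\beta\mu+\frac{HnL}\beta\Big)
=\frac\Delta8+\frac{8K_*\sqrt H}{B}\,\Delta\le\frac\Delta2 .
\]
Initially $\Delta\le\frac L2\|\theta^*\|^2$, and at the end
$\|\hat\theta-\theta^*\|^2\le2\Delta/\mu$. Hence
$\lceil\log_2(\kappa/\varepsilon)\rceil$ stages suffice. Each lasts
$O(PB\log\kappa)$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
\emph{Guesses.} Number the $M=16K$ arcs in time order. A \emph{guess} is a
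sequence $f=(A^f_1,\dots,A^f_M)$ of sets of $b$ clients, formed as follows.
Partition the $K$ cycles into at most $J$ blocks. In each block, choose one set
for each of the $16$ arc positions and use it in every cycle of that block. The
set $\mathcal F$ of guesses satisfies
\[
|\mathcal F|\le(Kn^{16b})^J .
\]
Call a guess \emph{correct} if, for every $j$, no client of $A_j^f$ is selected
in arc $j$. By Lemma~\ref{lem:blocks} and $b\le n/4$, a correct guess exists
with probability at least $3/4$.

\emph{The instance.} Let $\alpha=(\kappa-1)b/(4n)$, and let $\rho\in(0,1)$ solve
$\alpha(1-\rho)^2=\rho$. Use coordinates $\theta_{f,j}$ for $f\in\mathcal F$ and
$1\le j\le M+1$. Define
\begin{align*}
F_i(\theta)={}&\frac\mu2\|\theta\|^2
-\mu\big(1+\alpha(1-\rho)\big)\sum_f\theta_{f,1}\\
&+\frac{L-\mu}8\sum_f\Big[\sum_{j:\,i\in A_j^f}(\theta_{f,j}-\theta_{f,j+1})^2
+\mathbf 1\{i\in A_M^f\}(1-\rho)\theta_{f,M+1}^2\Big].
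\end{align*}
The bracket lies between $0$ and $4\sum_j\theta_{f,j}^2$. So $F_i$ is
$\mu$-strongly convex and $L$-smooth.

Each link is held by exactly $b$ clients. For each $f$, writing
$x_j=\theta_{f,j}$, the equation $\nabla F=0$ reads
\begin{align*}
x_1+\alpha(x_1-x_2)&=1+\alpha(1-\rho),\\
x_j+\alpha(2x_j-x_{j-1}-x_{j+1})&=0\qquad(2\le j\le M),\\
x_{M+1}+\alpha(x_{M+1}-x_M)+\alpha(1-\rho)x_{M+1}&=0 .
\end{align*}
Its solution is $\theta^*_{f,j}=\rho^{j-1}$. In particular,
$\|\theta^*\|^2\le(M+1)|\mathcal F|$.

\emph{A hidden coordinate.} Let $f$ be a correct guess, and let
$E_j=\{\theta:\theta_{f,l}=0\text{ for all }l>j\}$. If $i\notin A_j^f$, the
Hessian of $F_i$ leaves $E_j$ invariant, and the linear term of $F_i$ lies in
$E_j$. So $E_j$ is closed under $\nabla F_i$ and
$\operatorname{prox}_{\eta F_i}$. Every client selected in arc $j$ is of this
kind. By induction, $\mathcal V_t\subseteq E_j$ at the end of arc $j$.

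It follows that $\hat\theta_{f,M+1}=0$, and so
$\|\hat\theta-\theta^*\|^2\ge\rho^{2M}$. Also,
\[
\ln\frac1\rho\le\rho^{-1/2}-\rho^{1/2}=\alpha^{-1/2}.
\]
Therefore
\[
\ln\frac{\|\theta^*\|^2}{\|\hat\theta-\theta^*\|^2}
\le64K\sqrt{\frac n{(\kappa-1)b}}+\ln(16K+1)+J(\ln K+16b\ln n),
\]
which implies \eqref{eq:low}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:crit}]
For (a), apply Theorem~\ref{th:up}. We have $B=O(K_*\log^2\kappa)$, which gives
the number of rounds. We also have $B\ge2K_*$, so the two variances are at most
$V_{\rm age}$ and $V_{\rm gen}$.

For (b), we first check that $u\le1/(s^3K_*)$. This is immediate for age-based
policies. For general policies, put $w=P/K_*$, so that $V_{\rm gen}=w+w^2$. Then
$V\le\max(w/s^3,w^2/s^6)$, and hence $\min(V,\sqrt V)\le w/s^3$.

If $K>\sqrt\kappa\ln(1/\varepsilon)$, the claim holds because
$sK_*\le\sqrt\kappa$. Otherwise $K\le e^\xi\le e^{n/8}/128$ and
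$\ln(nK)\le2\xi$. Apply Theorem~\ref{th:low} with $b=\lceil s^2\rceil\le n/4$.
Since \eqref{eq:low} holds with probability at least $3/4$, accuracy
$\varepsilon$ requires
\[
\ln(1/\varepsilon)\le C'\xi\Big(\frac K{sK_*}+s^2\Big)
\]
for an absolute constant $C'$. With $C=2C'$ in the hypothesis, this gives
$K\ge sK_*\ln(1/\varepsilon)/(2C'\xi)$. Multiplying by $P$ proves the claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{fedavg} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' AISTATS, 2017.
\bibitem{jw24} A. Javani and Z. Wang, ``Load balancing in federated learning,'' IEEE Globecom, 2024.
\bibitem{jw25} A. Javani and Z. Wang, ``Balancing client participation in federated learning using AoI,'' arXiv:2505.05099, 2025.
\bibitem{lz} G. Lan and Y. Zhou, ``An optimal randomized incremental gradient method,'' Mathematical Programming, 2018.
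\bibitem{katyusha} Z. Allen-Zhu, ``Katyusha: The first direct acceleration of stochastic gradient methods,'' JMLR, 2018.
\bibitem{ws} B. Woodworth and N. Srebro, ``Tight complexity bounds for optimizing composite objectives,'' NeurIPS, 2016.
\bibitem{yang} H. H. Yang, A. Arafa, T. Q. S. Quek, and H. V. Poor, ``Age-based scheduling policy for federated learning in mobile edge networks,'' ICASSP, 2020.
\bibitem{wangji} S. Wang and M. Ji, ``A unified analysis of federated learning with arbitrary client participation,'' NeurIPS, 2022.
\bibitem{cho} Y. J. Cho, P. Sharma, G. Joshi, Z. Xu, S. Kale, and T. Zhang, ``On the convergence of federated averaging with cyclic client participation,'' ICML, 2023.
\bibitem{reg} G. Malinovsky, S. Horv\'ath, K. Burlachenko, and P. Richt\'arik, ``Federated learning with regularized client participation,'' arXiv:2302.03662, 2023.
\bibitem{crawshaw} M. Crawshaw and M. Liu, ``Federated learning under periodic client participation and heterogeneous data: A new communication-efficient algorithm and analysis,'' arXiv:2410.23131, 2024.
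\bibitem{sun} Z. Sun, Z. Zhang, Z. Xu, G. Joshi, P. Sharma, and E. Wei, ``Debiasing federated learning with correlated client participation,'' arXiv:2410.01209, 2024.
\bibitem{hu} J. Hu, V. Doshi, and D. Y. Eun, ``Efficiency ordering of stochastic gradient descent,'' NeurIPS, 2022.
\bibitem{huang} X. Huang, K. Yuan, X. Mao, and W. Yin, ``An improved analysis and rates for variance reduction under without-replacement sampling orders,'' NeurIPS, 2021.
\bibitem{rrvr} G. Malinovsky, A. Sailanbayev, and P. Richt\'arik, ``Random reshuffling with variance reduction: New analysis and better rates,'' UAI, 2023.
\bibitem{liu} Z. Liu, ``Random reshuffling dominates stochastic gradient descent,'' arXiv:2606.32005, 2026.
\bibitem{survey} ``Random reshuffling: General analysis and improved rates,'' arXiv:2612.42798.
\bibitem{ftrl} S. Shalev-Shwartz, ``Online learning and online convex optimization,'' Foundations and Trends in Machine Learning, 2012.
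\bibitem{mkr} K. Mishchenko, A. Khaled, and P. Richt\'arik, ``Random reshuffling: Simple analysis with vast improvements,'' NeurIPS, 2020.
\bibitem{grab} Y. Lu, W. Guo, and C. De Sa, ``GraB: Finding provably better data permutations than random reshuffling,'' NeurIPS, 2022.
\bibitem{dwork} C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, ``Differential privacy under continual observation,'' STOC, 2010.
\bibitem{chan} T.-H. H. Chan, E. Shi, and D. Song, ``Private and continual release of statistics,'' ACM TISSEC, 2011.
\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{as} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' NeurIPS, 2015.
\bibitem{5gcs} M. Grudzie\'n, G. Malinovsky, and P. Richt\'arik, ``Can 5th generation local training methods support client sampling? Yes!'' AISTATS, 2023.
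\end{thebibliography}
\end{document}
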